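# Provably efficient quantum algorithms for sparse gradient descent without dissipation

Claude

*Autonomous unpublished manuscript*

**Quantum algorithms that train a classical model with $n$ parameters in time polylogarithmic in $n$ have relied on dissipative training dynamics. We remove this requirement. For every sparse, smooth model and arbitrary learning rates, we perform $T$ iterations of (stochastic) gradient descent, each with Euclidean error at most $\epsilon$, in time $T\times\mathrm{poly}(\log n,\log T,1/\epsilon)$, as long as the weights remain bounded. The loss may be non-convex and non-polynomial, and the trajectory may be chaotic. As a consequence, approximate stationary points of sparse non-negative losses with weight decay can be found in time polylogarithmic in $n$. If the update is non-expanding at the origin and the couplings carry weak noise, the same algorithm samples the true distribution of training trajectories to any inverse-polynomial accuracy. The dependence on $T$ in the first result is optimal up to logarithms, whereas following the exact noiseless trajectory can take exponential time.**

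A step of gradient descent is a non-linear map. Applying it directly to an amplitude-encoded vector consumes several copies of that vector, so the cost grows exponentially with the number of steps [1, 2]. Liu *et al.* [3] avoided this growth by adapting the Carleman method of Ref. [4]. For sparse polynomial models with small learning rates, they state a running time $T\times\mathrm{poly}(\log n,1/\epsilon)$ under full dissipation and $T^2\times\mathrm{poly}(\log n,1/\epsilon)$ under almost dissipation. They leave open whether dissipation and small learning rates can be dispensed with.

Later work has made Carleman methods faster and more general. Wu and Li [5] treat discrete quadratic maps without a small-step approximation, provided a contracting linear part dominates the non-linearity. Wang *et al.* [6] apply the approach to robust training. For differential equations, convergence is known for stable, conservative and non-resonant systems with small non-linearity [7], and under milder stability conditions after shifting the expansion point [8]. For weakly non-linear dissipative systems, the explicit dependence on $T$ can be removed [9]. By another method, Bravyi *et al.* [10] allow strong non-linearity in damped, noisy systems with a divergence-free quadratic drift (see also Ref. [11]). None of these results covers the general non-convex loss. Indeed, unstable dynamics is subject to exponential lower bounds [4, 12].

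Those lower bounds concern the *forward error*, the distance from the exact trajectory. Classical training in finite precision does not control that error either. It controls the *backward error*, the amount by which each computed update differs from an exact update, and this is enough to minimize a loss. In this work we show that a quantum computer can achieve small backward error for all sparse, smooth models, with no assumption of dissipation, weak non-linearity or bounded sensitivity. In the dissipative regime, small backward error again gives small forward error.

## I. Theorems

We consider the iteration
$$u_{t+1}=G_t(u_t),\qquad G_t(u)=u-\eta_t\nabla\mathcal L_t(u)+\xi_t ,\tag{1}$$
where $\mathcal L_t$ is the loss on the $t$-th batch and $\xi_t$ is a realization of additive noise. A model is *sparse* if each parameter interacts with few others. Formal statements and complete proofs are in the supplemental material.

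**Theorem 1 (Informal).** *For every sparse, smooth model of size $n$, with arbitrary learning rates, a quantum algorithm generates weights $\theta_0,\theta_1,\dots,\theta_T$ with $\|\theta_{t+1}-G_t(\theta_t)\|\le\epsilon$ in time*
$$T\times\mathrm{poly}(\log n,\log T,1/\epsilon).$$
*It stops early only if these weights leave a prescribed ball. It outputs a sparse classical approximation of every $\theta_t$ and can prepare each $\theta_t$ in amplitude encoding.*

**Theorem 2 (Informal).** *Suppose also that the update is non-expanding at the origin, that the couplings between parameters fluctuate randomly with strength $\sigma$, and that the noisy trajectory stays bounded. Then the algorithm samples that trajectory to accuracy $\epsilon$ in time $\mathrm{poly}(T,\log n,1/\sigma,1/\epsilon)$. No stability is required along the trajectory.*

Both bounds are polynomial in the sparsity, the derivative bounds and the radius of the ball. The weight vectors themselves need not be sparse. Each iteration of the algorithm has three parts.

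- Solve a convex least-squares problem for the recent part of the trajectory, using a quantum linear system solver.
- Read out the large entries of the newest weight vector. We call the resulting sparse classical vector $v_t$ a *sketch*.
- Linearize $G_t$ at $v_t$, and require all later solutions to stay close to $v_t$, entry by entry, at time $t$.

Only the sketches pass from one iteration to the next, so the circuits do not grow recursively.

## II. Linearizing around a classical sketch

We give an overview of the argument. For a sparse map, the error of linearizing at $v$ and evaluating at $x$ is of order
$$\|x-v\|_\infty\,\|x-v\|.$$
A vector of norm $R$ has at most $R^2/\delta^2$ entries larger than $\delta$. A short classical list therefore makes the first factor small, even when it misses most of the norm of $x$. This replaces the Carleman hierarchy by a linear system of the original dimension.

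Without dissipation, that linear system can be exponentially ill-conditioned. We therefore minimize its squared residual plus a small multiple of the squared norm of the trajectory. The regularized problem is always well-conditioned, but its solution is no longer causal. Adding a time step changes the earlier weights, and could move them away from the points where we linearized.

Two devices deal with this. First, we confine each earlier weight vector to a small cube around its sketch. There are exponentially many such constraints, but few can be active, and sampling finds them. Second, we discount the objective geometrically in time. The discount rate can be large enough to keep every residual small, yet small enough that distant times have little influence on one another. Each iteration then involves a time window whose length does not depend on $T$.

## III. Consequences and limits

Small backward error preserves the usual descent guarantee. For any sparse, smooth, non-negative loss with weight decay, we find a point with $\|\nabla\mathcal L\|\le\epsilon$ in time polynomial in $\log n$, $1/\epsilon$, the initial loss and the inverse decay strength (Corollary S8). The Hessian may have large negative eigenvalues along the way. Under the full dissipation condition of Ref. [3], the computed weights follow the exact trajectory (Corollary S9).

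**Theorem 3 (Informal).** *Small forward error requires $2^{\Omega(T)}$ queries for some sparse losses with bounded trajectories and a positive definite Hessian at the origin. The task of Theorem 1 requires $\Omega(T)$ queries, and has no classical algorithm of polynomially related cost unless $\mathsf{BPP}=\mathsf{BQP}$.*

Thus Theorem 1 cannot be strengthened to forward error, and Theorem 2 fails without noise.

## IV. Conclusion and outlook

Sparsity, smoothness and bounded weights suffice for gradient descent at a cost polylogarithmic in the model size. The results are asymptotic. Our polynomials have high degree, and Carleman solvers such as those of Refs. [5, 9] remain faster where they apply. Dense layers and non-smooth activations are outside our assumptions. It would be useful to extend the method to models that couple all parameters through a few network outputs, and to determine the best exponent of $1/\epsilon$.

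# Supplemental material

## S1. Formal statements

### A. Assumptions on the model

We write $\|\cdot\|$ for the Euclidean or operator norm and $G'$ for the Jacobian of $G$. An *encoding* of a matrix or column vector $X$, with normalization $\alpha$ and error $\zeta$, is a circuit whose upper-left block is $\tilde X/\alpha$ with $\|\tilde X-X\|\le\zeta$.

Fix $s,\beta,R\ge1$ and let $Q=[-R-1,R+1]^n$. A *sparse model* consists of $\theta_{\rm in}\in\mathbb R^n$ and $C^2$ maps $G_0,\dots,G_{T-1}:\mathbb R^n\to\mathbb R^n$ with the following properties.

- **(M1) Sparsity.** The $i$-th component of $G_t$ depends only on the coordinates in a set $N_t(i)\ni i$ of size at most $s$. Moreover, $j\in N_t(i)$ if and only if $i\in N_t(j)$.
- **(M2) Smoothness.** On $Q$, all first and second partial derivatives of the components are at most $\beta$ in absolute value.
- **(M3) Access.** Reversible oracles list $N_t(i)$ and, given the coordinates in $N_t(i)$ of a point of $Q$, evaluate the $i$-th component and its first derivatives to a requested number of bits. The vectors $\theta_{\rm in}$ and $G_t(0)$ have encodings with normalization $\beta$. Controlled and inverse calls are allowed.

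Running time counts oracle calls, gates and classical operations. If $\theta_{\rm in}$ and $G_t(0)$ are given as short lists of non-zero entries, their encodings need no quantum random access memory [13].

This class contains the sparse polynomial models of Ref. [3], where $G_t(u)=u+\sum_{\ell=0}^qF_\ell u^{\otimes\ell}$. Indeed, if $F_1,\dots,F_q$ have bounded entries and at most $s_0$ non-zero entries per row, we may take $s=1+s_0q^2$ and, for fixed $q$, $\beta=\mathrm{poly}(s_0,R)$. The symmetry in (M1) is that of the Hessian.

Put $\Lambda=\beta s^2$. A matrix with at most $s$ non-zero entries per row and column, each of modulus at most $a$, has norm at most $sa$. Hence, for $x,v\in Q$,
$$\|G_t'(x)\|\le\Lambda,\qquad \|G_t'(x)-G_t'(v)\|\le\Lambda\|x-v\|_\infty,\qquad \|G_t(x)-G_t(v)\|_\infty\le\Lambda\|x-v\|_\infty.\tag{S1}$$
Integrating the second inequality along the segment from $v$ to $x$ gives
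$$\|G_t(x)-G_t(v)-G_t'(v)(x-v)\|\le\tfrac\Lambda2\|x-v\|_\infty\|x-v\|.\tag{S2}$$

### B. Theorems

**Theorem S1 (Gradient descent without dissipation).** *Let $0<\epsilon,p<1$. There is a quantum algorithm that, for any sparse model, runs in time*
$$T\times\mathrm{poly}\big(s,\beta,R,1/\epsilon,\log(nT/p)\big)$$
*and outputs $\tau\le T$ and vectors $v_0,\dots,v_\tau$, given as lists of their non-zero entries. With probability at least $1-p$, the model and the output determine vectors $\theta_0=\theta_{\rm in},\theta_1,\dots,\theta_\tau$ with the following properties.*

*(a) $\|\theta_{t+1}-G_t(\theta_t)\|\le\epsilon$ for $t<\tau$.*

*(b) $\|\theta_t-v_t\|_\infty\le\epsilon$ for $t\le\tau$, and $\|v_t\|\le R+\frac12$ for $t<\tau$.*

*(c) Either $\tau=T$ or $\|\theta_\tau\|>R$.*

*(d) For any $j\le\tau$ and $0<\zeta,p'<1$, an encoding of $\theta_j$ with error $\zeta$ can be constructed with probability at least $1-p'$. The construction time, circuit size and normalization are $\mathrm{poly}(s,\beta,R,1/\epsilon,1/\zeta,\log(nT/p'))$.*

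*The algorithm produces $v_t$, and decides whether to stop at $t$, before making any query to $G_t,G_{t+1},\dots$.*

For example, $\tau=T$ if $\|\theta_{\rm in}\|\le R$ and every $G_t$ maps the ball of radius $R$ into the ball of radius $R-\epsilon$.

For the second theorem, let $\Xi_t$ be random symmetric matrices. Their entries $(i,j)$ with $i\le j$ and $j\in N_t(i)$ are uniform on $[-1,1]$ and independent, also across $t$. Entries with $j\notin N_t(i)$ vanish. Consider the process
$$u_0=\theta_{\rm in},\qquad u_{t+1}=G_t(u_t)+\sigma\Xi_tu_t .\tag{S3}$$
This is gradient descent with a random quadratic term added to each loss.

**Theorem S2 (Sampling noisy training).** *Let $0<\sigma,\epsilon<1$. Suppose a sparse model satisfies*
$$\|G_t'(0)\|+\sigma s\le1+1/T\quad\text{for all }t,\tag{S4}$$
*and that the process (S3) obeys $\max_{t\le T}\|u_t\|\le R-1$ with probability at least $1-p$. Run the algorithm of Theorem S1 on the random maps $G_t+\sigma\Xi_t$, at a suitable accuracy. It takes time $\mathrm{poly}(T,s,\beta,R,1/\sigma,1/\epsilon,\log n)$. The run can be coupled to a copy of (S3) so that, with probability at least $1-p-\epsilon$, we have $\tau=T$ and*
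$$\|\theta_t-u_t\|\le\epsilon,\qquad\|v_t-u_t\|_\infty\le\epsilon\qquad\text{for all }t\le T.$$

Condition (S4) holds, for instance, if $0\preceq\eta_t\nabla^2\mathcal L_t(0)\preceq2I$ and $\sigma\le1/(sT)$.

**Theorem S3 (Limits).**

*(a) There are sparse models with constant $s,\beta,R$ and $\log n=\Theta(T)$ for which estimating a specified coordinate of the exact iterate $u_T$ to within $1/3$ requires $\Omega(2^{T/24})$ quantum queries. Each model is gradient descent on a fixed loss, satisfies $\|G'(0)\|\le1/2$, and maps the ball of radius $R$ into the ball of radius $R-1$.*

*(b) The task of Theorem S1 requires $\Omega(T)$ quantum queries, even for constant $n,s,\beta,R,\epsilon$.*

*(c) If a randomized classical algorithm produces sketches satisfying Theorem S1(a)–(c) with high probability in time $\mathrm{poly}(T,s,\beta,R,1/\epsilon,\log n)$ for all models specified by small circuits, then $\mathsf{BPP}=\mathsf{BQP}$.*

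### C. Algorithm description

Set
$$B=7\Lambda R,\qquad\gamma=\frac{\epsilon^2}{64\Lambda B^2},\qquad\lambda=16\Lambda\gamma^2,\qquad D=\frac{B}{\sqrt\gamma},\qquad\delta=\frac{\epsilon}{2\Lambda D}.$$
Then $\gamma,\lambda\le\frac12$, $D\ge\max(R+1,\beta)$, $\delta\le\epsilon/8$, and
$$\sqrt\lambda\,D=\Lambda\delta D=\epsilon/2.\tag{S5}$$

Given sketches $v_0,\dots,v_{t-1}$, define for $k<t$ the affine maps
$$\hat G_k(x)=G_k(v_k)+G_k'(v_k)(x-v_k)=:A_kx+b_k .$$
With $x_0=\theta_{\rm in}$ fixed, *problem $t$* is to minimize
$$\Phi_t(x_1,\dots,x_t)=\sum_{k=1}^te^{-2\gamma k}\Big(\|x_k-\hat G_{k-1}(x_{k-1})\|^2+\lambda\|x_k\|^2\Big)$$
subject to $\|x_k-v_k\|_\infty\le\delta$ for $1\le k<t$. The last vector $x_t$ is unconstrained. By strong convexity there is a unique minimizer $x^{(t)}$. Let $V_t$ be the minimum value and $y_t=x^{(t)}_t$. We put $V_0=0$ and $y_0=\theta_{\rm in}$.

**Algorithm 1.** For $t=0,1,\dots$, carry out *stage $t$*:

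1. Compute a vector $v_t$ and a number $\nu_t$ such that
$$\|v_t-y_t\|_\infty\le\delta,\quad\|v_t\|\le\|y_t\|+\delta,\quad|\mathrm{supp}\,v_t|\le\frac{16(D+1)^2}{\delta^2},\quad\big|\nu_t-\|y_t\|\big|\le\delta.\tag{S6}$$
2. If $t=T$ or $\nu_t>R+\delta$, set $\tau=t$, output $v_0,\dots,v_\tau$, and stop.

The trajectory in Theorem S1 is $\theta_k=x_k^{(\tau)}$. The next section proves its properties and implements step 1.

## S2. Efficient quantum algorithms without dissipation

Say that stage $t$ is *properly reached* if all earlier stages satisfied (S6) and did not stop. In that case
$$\|y_k\|\le R+2\delta,\qquad\|v_k\|\le R+3\delta\le R+\tfrac12\qquad(k<t).\tag{S7}$$
In particular, the cube of half-width $\delta$ around $v_k$ lies in $Q$, and $\|A_k\|\le\Lambda$.

### A. Linearization and error bounds

**Lemma S4.** *If stage $t$ is properly reached, then $x=x^{(t)}$ satisfies*
$$\|x_k\|\le D,\qquad\|x_k-G_{k-1}(x_{k-1})\|\le\epsilon\qquad(1\le k\le t).$$

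*Proof.* For $l<t$, (S1), (S7) and $\|G_l(0)\|\le\beta$ give
$$\|\hat G_l(y_l)\|\le\|G_l(0)\|+\Lambda\|v_l\|+\Lambda\|y_l-v_l\|\le\Lambda+3\Lambda(R+1)\le B.$$
Append $\hat G_l(y_l)$ to $x^{(l)}$. The result is feasible for problem $l+1$, because $\|y_l-v_l\|_\infty\le\delta$. Its last residual is zero, so
$$V_{l+1}-V_l\le\lambda B^2e^{-2\gamma(l+1)}.$$

Now fix $k$. The vectors $x_1,\dots,x_{k-1}$ are feasible for problem $k-1$, so the first $k-1$ terms of $\Phi_t(x)$ sum to at least $V_{k-1}$. All terms are non-negative. The $k$-th term is therefore at most
$$V_t-V_{k-1}\le\frac{\lambda B^2e^{-2\gamma k}}{1-e^{-2\gamma}}\le\lambda D^2e^{-2\gamma k},$$
where we used $1-e^{-2\gamma}\ge\gamma$. It follows that $\|x_k\|\le D$ and $\|x_k-\hat G_{k-1}(x_{k-1})\|\le\sqrt\lambda D$.

We have $\|x_{k-1}-v_{k-1}\|_\infty\le\delta$ and $\|x_{k-1}-v_{k-1}\|\le2D$, including when $k=1$. By (S2),
$$\|\hat G_{k-1}(x_{k-1})-G_{k-1}(x_{k-1})\|\le\Lambda\delta D.$$
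The two errors add up to $\epsilon$ by (S5). ∎

### B. Locality in time

Let stage $t$ be properly reached and fix $1\le j\le t$. Rescale the variables by $z_k=e^{-\gamma(k-j)}x_k$, so that $z_j=x_j$. Then
$$e^{2\gamma j}\Phi_t=\|Mz-f\|^2+\lambda\|z\|^2 .$$
Here $(Mz)_1=z_1$ and $f_1=e^{-\gamma(1-j)}\hat G_0(\theta_{\rm in})$, while for $k\ge2$,
$$(Mz)_k=z_k-e^{-\gamma}A_{k-1}z_{k-1},\qquad f_k=e^{-\gamma(k-j)}b_{k-1}.$$

Put $H=M^{\mathsf T}M+\lambda I$ and $h=M^{\mathsf T}f$. Problem $t$ is equivalent to minimizing $\frac12z^{\mathsf T}Hz-h^{\mathsf T}z$ over $Z_1\times\dots\times Z_t$, where $Z_k$ is the rescaled cube for $k<t$ and $Z_t=\mathbb R^n$. The matrix $H$ is block tridiagonal, with off-diagonal blocks of norm at most $e^{-\gamma}\Lambda$, and
$$\lambda I\preceq H\preceq\big((1+\Lambda)^2+1\big)I.\tag{S8}$$

For an integer $W\ge1$, let $\mathcal I=\{k\in[1,t]:|k-j|\le W\}$. The *window problem* is to minimize the same function with $z_k\in Z_k$ for $k\in\mathcal I$ and $z_k=0$ otherwise. It involves only the restrictions $H_{\mathcal I}$ and $h_{\mathcal I}$.

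**Lemma S5.** *The minimizer $z'$ of the window problem satisfies*
$$\|z_j'-x_j^{(t)}\|\le\frac{4\Lambda D}{\lambda}e^{-\gamma W}.$$

*Proof.* Let $z$ be the full minimizer. The constraints are a product over time blocks. Optimality therefore gives, for each $k\in\mathcal I$ separately,
$$\langle(Hz-h)_k,z_k'-z_k\rangle\ge0,\qquad\langle(Hz'-h)_k,z_k-z_k'\rangle\ge0.$$
Write $z-z'=d+z^{\rm out}$, where $d$ is supported on $\mathcal I$ and $z^{\rm out}$ is the part of $z$ outside $\mathcal I$. Adding the two inequalities gives $\langle(Hd+Hz^{\rm out})_k,d_k\rangle\le0$.

Let $\Omega$ multiply block $k$ by $e^{-2\gamma|k-j|}$, and let $\Pi_{\mathcal I}$ project onto the window. Multiply the last inequality by $e^{-4\gamma|k-j|}$ and sum over $k\in\mathcal I$. This yields
$$\langle\Omega d,(\Omega H\Omega^{-1})\Omega d\rangle\le\|\Omega d\|\,\|\Omega\Pi_{\mathcal I}Hz^{\rm out}\|.\tag{S9}$$

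The symmetric part of $\Omega H\Omega^{-1}$ is $H+(\cosh2\gamma-1)H_{\rm off}$, where $H_{\rm off}$ consists of the off-diagonal blocks of $H$. We have $\|H_{\rm off}\|\le2\Lambda$ and $\cosh2\gamma-1\le4\gamma^2$. The left side of (S9) is thus at least
$$(\lambda-8\Lambda\gamma^2)\|\Omega d\|^2=\tfrac\lambda2\|\Omega d\|^2.$$

The vector $\Pi_{\mathcal I}Hz^{\rm out}$ can be non-zero only in blocks $j\pm W$. By Lemma S4, each of these blocks has norm at most $e^{-\gamma}\Lambda\cdot e^{\gamma(W+1)}D$. Hence $\|\Omega\Pi_{\mathcal I}Hz^{\rm out}\|\le2\Lambda De^{-\gamma W}$. The claim follows from (S9) and $\|d_j\|\le\|\Omega d\|$. ∎

### C. Encodings and tomographic recovery

In the rest of Section S2, "polynomial" means polynomial in $s,\beta,R,1/\epsilon$, $\log(nT/p)$ and the inverses of the accuracies in use. Each probabilistic subroutine can be given any failure probability at a cost polylogarithmic in its inverse. Classical numbers are stored with enough bits that rounding is absorbed in the stated estimation errors.

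Call a real matrix or vector *accessible* if we can construct encodings of it with a known polynomial normalization, to any inverse-polynomial error, in polynomial time. We use the following standard facts.

- **(E1)** A matrix with at most $s$ non-zero entries per row and column, all bounded by $\beta$, is accessible with normalization $s\beta$, given oracles for their positions and values [14, Lemma 48].
- **(E2)** Transposes and products of two accessible matrices are accessible. So are linear combinations of polynomially many accessible matrices with polynomial coefficients [14, Lemmas 52 and 53]. This includes block matrices with polynomially many accessible blocks.
- **(E3)** If $H$ is accessible and $\|H^{-1}\|$ has a known polynomial bound, then $H^{-1}$ is accessible [14, Theorem 41].
- **(E4)** An explicit vector with polynomial norm and polynomially many non-zero entries is accessible [13].

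We nest these operations only a fixed number of times, so all polynomials have absolutely bounded degree.

**Lemma S6.** *Let $z$ be an accessible vector and $0<\zeta\le1$. In polynomial time one can estimate $\|z\|$, or any given entry of $z$, to within $\zeta$. One can also find an explicit $v$ with*
$$\|v-z\|_\infty\le\zeta,\qquad\|v\|\le\|z\|,\qquad|\mathrm{supp}\,v|\le4\|z\|^2/\zeta^2.$$

*Proof.* Take a circuit encoding $\tilde z$ with normalization $\alpha$, where $\|\tilde z-z\|\le\zeta/8$. Measuring its output gives a zero ancilla and index $i$ with probability $|\tilde z_i|^2/\alpha^2$. The frequency of a zero ancilla estimates the norm, and a Hadamard test estimates $\mathrm{Re}\,\tilde z_i$.

At most $\|z\|^2/\zeta^2$ indices have $|z_i|>\zeta$, and each appears with probability at least $\zeta^2/(2\alpha^2)$. Polynomially many samples therefore reveal all of them. Estimate every observed entry to within $\zeta/4$. Discard estimates of modulus at most $3\zeta/4$, and move the others towards zero by $\zeta/4$. Let $v$ have these values and be zero elsewhere.

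Entries that were unobserved or discarded have $|z_i|\le\zeta$. Retained entries have $|z_i|>\zeta/2$, $|v_i|\le|z_i|$ and $|v_i-z_i|\le\zeta/2$. The three bounds follow. ∎

### D. Quantum linear system solvers with box constraints

**Lemma S7.** *Let $H$ and $h$ be accessible, with $H$ symmetric and $\lambda I\preceq H\preceq\kappa I$. Let $Z=\prod_i[c_i-\rho_i,c_i+\rho_i]$, where $c$ is as in (E4) and the half-widths $\rho_i\in[\rho,\infty]$ are efficiently computable. Assume that $\kappa$, $1/\lambda$ and $1/\rho$ are polynomial. Let $z^*$ minimize $\frac12z^{\mathsf T}Hz-h^{\mathsf T}z$ on $Z$.*

*Then, in polynomial time, one can find an explicit $\mu$ of polynomial norm and support such that the accessible vector $z(\mu)=H^{-1}(h-\mu)$ is within $\zeta$ of $z^*$.*

*Proof.* We may assume $\rho\le1$. Put $\mu^*=h-Hz^*$, so that $z^*=z(\mu^*)$. Optimality says that $\langle\mu^*,z-z^*\rangle\le0$ for all $z\in Z$. Taking $z=c$ gives $\|z^*-c\|\le\|h-Hc\|/\lambda$, so $\|\mu^*\|$ has a known polynomial bound.

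Optimality also says that $z^*=\mathrm{proj}_Z(z^*+\mu^*/\lambda)$. Thus $\mu^*$ is a fixed point of
$$\Psi(\mu)=\lambda\,(\mathrm{id}-\mathrm{proj}_Z)\big(z(\mu)+\mu/\lambda\big).$$
The map $\mathrm{id}-\mathrm{proj}_Z$ acts on each coordinate by a 1-Lipschitz function. Hence $\Psi$ is Lipschitz with constant $\|I-\lambda H^{-1}\|\le1-\lambda/\kappa$.

Starting from $\mu_0=0$, we compute explicit vectors with $\|\mu_{l+1}-\Psi(\mu_l)\|\le\lambda^2\zeta/(2\kappa)$. These satisfy
$$\|\mu_l-\mu^*\|\le(1-\lambda/\kappa)^l\|\mu^*\|+\lambda\zeta/2.\tag{S10}$$
After polynomially many steps the right side is at most $\lambda\zeta$, and then $\|z(\mu_l)-z^*\|\le\zeta$. By (S10), $\|\mu_l\|$ and $\|z(\mu_l)\|$ have polynomial bounds independent of $l$.

It remains to implement one step. By (E2)–(E4), $z(\mu_l)$ is accessible. Apply Lemma S6 to it with accuracy $\rho$, obtaining $v$, and let
$$U=\mathrm{supp}\,v\cup\mathrm{supp}\,\mu_l\cup\mathrm{supp}\,c.$$
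For $i\notin U$ we have $c_i=(\mu_l)_i=0$ and $|z(\mu_l)_i|\le\rho\le\rho_i$. Therefore $\Psi(\mu_l)_i=0$ exactly. For $i\in U$, estimate $z(\mu_l)_i$ to within $\lambda\zeta/(2\kappa\sqrt{|U|})$ and evaluate the $i$-th coordinate of $\Psi$ classically. This gives $\mu_{l+1}$ with the required error.

Each step adds at most $4\|z(\mu_l)\|^2/\rho^2+|\mathrm{supp}\,c|$ indices to the support. This bound does not depend on the current support size, so all supports and costs remain polynomial. ∎

### E. Proof of Theorem S1

Let stage $t$ be properly reached. We first show how to obtain an accessible vector within $\zeta$ of $x_j^{(t)}$. For $j=0$ this is given by (M3). For $j\ge1$, choose
$$W=\Big\lceil\frac1\gamma\log\frac{8\Lambda D}{\lambda\zeta}\Big\rceil .$$
Both $W$ and $e^{\gamma W}$ are polynomial, and Lemma S5 gives $\|z'_j-x_j^{(t)}\|\le\zeta/2$.

We check that Lemma S7 applies to the window problem. Each $v_k$ is a list of polynomial length, so a reversible circuit of polynomial size can look up its entries. By (M3) and (E1), $A_k=G_k'(v_k)$ is accessible. Next,
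$$b_k=G_k(0)+\big[G_k(v_k)-G_k(0)-A_kv_k\big].$$
By (M1), the bracket has at most $s\,|\mathrm{supp}\,v_k|$ non-zero entries, which we compute with the oracles. Its norm is at most $2\Lambda(R+1)$. So $b_k$ is accessible.

By (E2), $H_{\mathcal I}$ and $h_{\mathcal I}$ are accessible, since they involve $O(W)$ time steps and scale factors at most $e^{\gamma(W+1)}$. The bounds (S8) pass to the principal submatrix $H_{\mathcal I}$. The center of the box consists of rescaled sketches, with zero in block $t$, and all half-widths are at least $\delta e^{-\gamma W}$. We apply Lemma S7 with accuracy $\zeta/2$ and select block $j$. This gives the required vector.

To implement stage $t$, take $j=t$ and $\zeta=\delta/2$, and apply Lemma S6 to the resulting vector with accuracy $\delta/2$. Since $\|y_t\|\le D$, this yields all of (S6).

Give each stage failure probability $p/(T+1)$, and abort any stage that exceeds its time bound. The total time is then $T+1$ times a polynomial, and with probability at least $1-p$ all executed stages satisfy (S6). On this event put $\theta_k=x_k^{(\tau)}$.

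Property (a) is Lemma S4. Property (b) follows from the box constraints, (S6) and (S7). If $\tau<T$, then $\|\theta_\tau\|\ge\nu_\tau-\delta>R$, which is (c). The construction above with $t=\tau$ gives (d). Finally, stage $t$ uses only $G_0,\dots,G_{t-1}$. ∎

## S3. Applications to machine learning

### A. Non-convex optimization

**Corollary S8.** *Let $\mathcal L\ge0$, and suppose $\nabla\mathcal L$ satisfies (M1)–(M3) in place of $G_t$. Suppose $\mathcal L(\theta_{\rm in})\le E$, where $E\ge1$, and that $\{\mathcal L\le E+1\}$ lies in the ball of radius $R$. Let $0<\epsilon<1$.*

*In time $\mathrm{poly}(s,\beta,R,E,1/\epsilon,\log n)$, with probability at least $9/10$, one obtains a sketch, accurate to $\epsilon$ in every entry, of a point $\theta$ with*
$$\|\nabla\mathcal L(\theta)\|\le\epsilon,\qquad\mathcal L(\theta)\le\mathcal L(\theta_{\rm in})+\epsilon.$$
*The point $\theta$ can be encoded as in Theorem S1(d).*

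For a loss $\mathcal L=\mathcal L_0+\frac w2\|\theta\|^2$ with $\mathcal L_0\ge0$ and $0<w\le1$, the hypothesis on the sublevel set holds with $R=\sqrt{2(E+1)/w}$.

*Proof.* Put
$$\eta=\frac1{\Lambda(R+2)},\qquad T=\Big\lceil\frac{80E}{\eta\epsilon^2}\Big\rceil,\qquad\epsilon_0^2=\frac{2\epsilon}{\eta T}\le\frac{\epsilon^2}{40}.$$
Apply Theorem S1 to $G=\mathrm{id}-\eta\nabla\mathcal L$, with $\beta+1$ in place of $\beta$, accuracy $\eta\epsilon_0$ and $p=1/20$. Then $\theta_{t+1}=\theta_t-\eta(g_t+e_t)$, where $g_t=\nabla\mathcal L(\theta_t)$ and $\|e_t\|\le\epsilon_0$.

If $\|\theta_t\|\le R$, then $\|g_t\|\le\Lambda(R+1)$. The step therefore has length at most 1 and stays in $Q$, where the Hessian has norm at most $\Lambda\le1/\eta$. Hence
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\langle g_t,g_t+e_t\rangle+\tfrac\eta2\|g_t+e_t\|^2\le\mathcal L(\theta_t)-\tfrac\eta2\|g_t\|^2+\tfrac\epsilon T.$$
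By induction, $\mathcal L(\theta_t)\le\mathcal L(\theta_{\rm in})+t\epsilon/T$ and $\|\theta_t\|\le R$ for all $t\le\tau$. Thus $\tau=T$.

Summing over $t$ gives
$$\frac1T\sum_{t<T}\|g_t\|^2\le\frac{2E}{\eta T}+\epsilon_0^2\le\frac{\epsilon^2}{20}.$$
By Markov's inequality, a uniformly random $t<T$ has $\|g_t\|\le\epsilon$ with probability at least $19/20$. Output $v_t$. ∎

### B. Recovering the fully dissipative case

Let $Y(u)=(u,u^{\otimes2},\dots,u^{\otimes N})$. Suppose that a Carleman matrix $\mathcal A_t$ and source vector $\mathbf b_t$ satisfy
$$\|I+\mathcal A_t\|\le1-g,\qquad\|Y(G_t(u))-(I+\mathcal A_t)Y(u)-\mathbf b_t\|\le\chi\quad\text{for }\|u\|\le\rho<1.\tag{S11}$$
The first condition is the full dissipation of Ref. [3], with its gap $g>0$ made explicit. The defect $\chi$ is what that work makes small through a large truncation order and a small learning rate.

**Corollary S9.** *Assume (S11), and that the exact iterates satisfy $\|u_t\|\le\rho_0<\rho$. Put $\mathcal E=(2\chi+\epsilon(1-\rho)^{-2})/g$, and suppose $\Lambda\mathcal E+\epsilon\le\rho-\rho_0$. Then, on the success event of Theorem S1, $\tau=T$ and $\|\theta_t-u_t\|\le\mathcal E$ for all $t$.*

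*Proof.* On the ball of radius $\rho$, the map $Y$ is Lipschitz with constant $\sum_kk\rho^{k-1}\le(1-\rho)^{-2}$. We prove $\|Y(\theta_t)-Y(u_t)\|\le\mathcal E$ by induction. If this holds at $t<\tau$, then $\|\theta_t-u_t\|\le\mathcal E$. So $\theta_t$, $G_t(\theta_t)$ and $\theta_{t+1}$ all lie in that ball, and
$$\|Y(\theta_{t+1})-Y(u_{t+1})\|\le\epsilon(1-\rho)^{-2}+2\chi+(1-g)\mathcal E=\mathcal E.$$
Since $\rho<R$, there is no early stop. ∎

Our cost for a given forward error thus depends polynomially on $1/g$. If $u_T$ is $r$-sparse, as in Ref. [3], discard the entries of $v_T$ of modulus at most $\mathcal E+\epsilon$. This recovers $u_T$ to Euclidean error $2\sqrt r(\mathcal E+\epsilon)$.

### C. Noisy training: proof of Theorem S2

We absorb the errors of the algorithm into a small shift of the noise. The shift corrects the coordinates that interact with a large weight. The remaining coordinates depend only on small weights, and there (S4) provides stability.

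Set
$$a=\frac1{2\Lambda T},\qquad K=\frac{s(R+1)^2}{a^2},\qquad\omega=\frac{\epsilon\sigma a}{8TKs\Lambda},\qquad\epsilon_1=\frac{\omega}{30T\Lambda\sqrt K}.$$
For every realization of the noise, the maps $G_t+\sigma\Xi_t$ form a sparse model with $\beta+1$ in place of $\beta$. Run Algorithm 1 on them with accuracy $\epsilon_1$ and failure probability $\epsilon/2$. The running time is as claimed.

Let $\mathcal F_t$ be generated by $\Xi_0,\dots,\Xi_{t-1}$ and the outcomes of stages $0,\dots,t$. By the last sentence of Theorem S1, $\Xi_t$ is independent of $\mathcal F_t$.

**Step 1: the shift.** We define $\mathcal F_t$-measurable symmetric matrices $\Delta_t$ and a process
$$w_0=\theta_{\rm in},\qquad w_{t+1}=G_t(w_t)+\sigma(\Xi_t+\Delta_t)w_t .$$
Call $t$ *regular* if $t<\tau$, $\|v_t\|\le R+\frac12$ and $\|w_t-v_t\|_\infty\le\omega$. This event belongs to $\mathcal F_t$. If $t$ is not regular, put $\Delta_t=0$.

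At a regular time we drop the index $t$, and put
$$J=\{j:|v_j|\ge a\},\qquad S=\bigcup_{j\in J}N(j),\qquad c=\Pi_S\big(G(v)-G(w)\big),$$
where $\Pi_S$ projects onto the coordinates in $S$. Then $J\subseteq S$, $|S|\le K$, and $\|c\|_\infty\le\Lambda\omega$ by (S1). Since $\omega\le a/2$, we have $|w_j|\ge a/2$ on $J$ and $|w_i|\le3a/2$ outside $J$.

For $i\in S\setminus J$, let $j(i)$ be the least element of $J\cap N(i)$, and set
$$\Delta_{i,j(i)}=\Delta_{j(i),i}=\frac{c_i}{\sigma w_{j(i)}}.$$
For $j\in J$, set
$$\Delta_{jj}=\frac1{w_j}\Big(\frac{c_j}\sigma-\sum_{i:\,j(i)=j}\Delta_{ji}w_i\Big).$$
All other entries are zero. Then $\sigma\Delta w=c$. At most $K$ of the independent entries of $\Xi$ are shifted, each by at most $8s\Lambda\omega/(\sigma a)$.

**Step 2: the law of $w$.** Shifting a uniform variable on $[-1,1]$ by $b$ changes its law by at most $|b|/2$ in total variation. Conditionally on $\mathcal F_t$, the law of $\Xi_t+\Delta_t$ therefore differs from the noise law by at most
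$$\frac{4Ks\Lambda\omega}{\sigma a}=\frac{\epsilon}{2T}.$$
Apply a maximal coupling at each step, using fresh randomness that we include in the later $\sigma$-fields. We obtain matrices $\Xi_t'$ whose conditional law, given the past, is exactly the noise law. They are therefore independent. Except with probability $\epsilon/2$, they equal $\Xi_t+\Delta_t$ for all $t$.

Let $u$ be the process driven by $\Xi'$. It has the law (S3), and $u=w$ with probability at least $1-\epsilon/2$.

**Step 3: tracking.** Work on the success event of Theorem S1 and let $e_t=\theta_t-w_t$, so $e_0=0$. We show by induction that $\|e_t\|\le\omega/2$ for $t\le\tau$. Suppose this holds up to some $t<\tau$. Since $\epsilon_1\le\omega/2$, all times up to $t$ are regular. At such a time,
$$e_{t+1}=\Pi_S\big(G(\theta)-G(v)\big)+(I-\Pi_S)\big(G(\theta)-G(w)\big)+\sigma\Xi e_t+r,\qquad\|r\|\le\epsilon_1 .$$
The first term has norm at most $\sqrt K\Lambda\epsilon_1$, by (S1).

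By the symmetry in (M1), the components of $G$ outside $S$ do not depend on the coordinates in $J$. In the second term we may therefore set those coordinates of $\theta$ and $w$ to zero. This does not increase their distance, and both resulting vectors have all entries at most $2a$ in modulus. By (S1), the second term has norm at most $(\|G'(0)\|+2\Lambda a)\|e_t\|$.

Using $\|\Xi\|\le s$ and (S4), we get
$$\|e_{t+1}\|\le(1+2/T)\|e_t\|+2\sqrt K\Lambda\epsilon_1 .$$
Since $(1+2/T)^T<7.5$, iterating gives $\|e_{t+1}\|\le15T\sqrt K\Lambda\epsilon_1=\omega/2$. This completes the induction.

**Step 4: conclusion.** With probability at least $1-p-\epsilon$, the algorithm succeeds, $u=w$, and $\max_t\|u_t\|\le R-1$. On this event $\|\theta_\tau\|\le R$, so $\tau=T$. Both $\|\theta_t-u_t\|$ and $\|v_t-u_t\|_\infty$ are then at most $\omega\le\epsilon$. ∎

The noise need not be stored. The algorithm makes polynomially many queries, say $q$, to finite-precision entries of $\Xi$. The output distribution of a $q$-query quantum algorithm is unchanged when a random function is replaced by a $2q$-wise independent one [15]. Such a function can be sampled and evaluated in polynomial time.

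## S4. Other comments

### A. Lower bounds: proof of Theorem S3

**(a)** Given $f:\{0,1\}^m\to\{0,1\}$, take two complete binary trees of depth $m$. Join their leaves with label $\ell$ exactly when $f(\ell)=1$. Let $o$ and $z$ be the two roots, add an isolated vertex $y$, and let $\Gamma$ be the adjacency matrix. Then $\|\Gamma\|\le3$. Define
$$\mathcal L(u)=\tfrac12\|u\|^2-\tfrac1{12}u^{\mathsf T}\Gamma u-u_y-2\sin(\tfrac\pi2u_y)(1-\cos u_z).$$
With learning rate 1, and with $\mathbf e_i$ denoting a coordinate vector,
$$G(u)=\tfrac16\Gamma u+\big[1+\pi\cos(\tfrac\pi2u_y)(1-\cos u_z)\big]\mathbf e_y+2\sin(\tfrac\pi2u_y)\sin(u_z)\,\mathbf e_z .$$
Start from $\theta_{\rm in}=\mathbf e_o+\mathbf e_y$. This is a sparse model with $s=4$ and $\beta=16$, and each oracle call costs $O(1)$ queries to $f$.

We have $G'(0)=\Gamma/6$ and $\|G(u)\|\le\|u\|/2+8$, so $R=33$ has the stated property. These instances also satisfy the hypotheses of Theorem S2, with $p=0$, for every $0<\sigma\le1/16$.

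Along the exact noiseless trajectory, $u_y=1$ at all times. By induction, $u_z\in[0,\frac52]$ and all other tree coordinates lie in $[0,\frac32]$.

If $f\equiv0$, the second tree stays at zero. Otherwise there is a path of length $2m+1$ from $o$ to $z$, and non-negativity gives $u_z\ge6^{-(2m+1)}$ at time $2m+1$. Each further step takes $u_z$ to at least $2\sin u_z\ge\min(\frac32u_z,1)$. Since $(3/2)^5>6$, we have $u_z\ge1$ at time $T=6(2m+1)$.

Estimating this coordinate therefore computes the OR of $2^m$ bits. That requires $\Omega(2^{m/2})=\Omega(2^{T/24})$ queries [16].

**(b)** Take $n=1$, $\theta_{\rm in}=1$, $R=2$, $\epsilon=1/10$ and $G_t(u)=(-1)^{b_t}\sin(\pi u/2)$, where the $b_t$ are unknown bits. In one dimension every smooth map is a gradient step. Since $1-\cos(\pi/10)+\epsilon<1/5$, induction shows that any sequence satisfying Theorem S1(a) stays within $1/5$ of $(-1)^{b_0+\dots+b_{t-1}}$.

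So $\tau=T$, and the sign of $v_T$ gives the parity of $T$ bits. Each model query costs $O(1)$ bit queries, and parity requires at least $T/2$ bit queries [17].

**(c)** We use the standard circuit encoding, as in Ref. [18]. Let $U=U_q\cdots U_1$ be a circuit of Hadamard, NOT and Toffoli gates. These gates are computationally universal [19], and estimating $\langle0|U|0\rangle$ to within $1/10$ is $\mathsf{BQP}$-hard. For $u=(u^0,\dots,u^q)$, define
$$\mathcal L(u)=\tfrac12\|u^0-\mathbf e_0\|^2+\tfrac12\sum_{k=1}^q\|u^k-U_ku^{k-1}\|^2=:\tfrac12\|Cu-\mathbf e\|^2,\qquad\theta_{\rm in}=0.$$
Then $\|C^{-1}\|\le q+1$. Corollary S8 applies with constant $s$ and $\beta$, $E=1$ and $R=3(q+1)$.

The last block of the minimizer is $U|0\rangle$. A point with gradient norm at most $\epsilon$ is within $(q+1)^2\epsilon$ of the minimizer. For $\epsilon=1/(20(q+1)^2)$, one entry of the sketch therefore estimates $\langle0|U|0\rangle$ to within $1/10$. The reduction in Corollary S8 is classical and uses only properties (a)–(c) of Theorem S1, which proves the claim. ∎

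### B. Relation to earlier techniques

The training problem, and the scheme of uploading, solving a linear system and reading out sparsely, come from Ref. [3]. That work also proposes repeated downloading and re-uploading, with numerical support. There the downloaded vector replaces the weights. Here the sketch only selects the linearization and the constraints, and the small entries are retained.

Lemma S6 is a form of $\ell_\infty$ tomography [20], which Ref. [21] combined with Newton's method. Moving the expansion point appears in Refs. [8, 22], and Ref. [23] measures a local non-linearity in the $\ell_\infty$ norm.

Several ingredients are classical. Backward error is a standard way to interpret simulations of chaos [24], and least-squares shadowing [25] replaces an unstable initial value problem by a least-squares problem. Extending the previous optimizer, as in Lemma S4, is familiar from model predictive control [26]. Lemma S5 is a Combes–Thomas argument [27], and Lemma S7 implements a dual proximal gradient iteration [28]. The noise shift in Theorem S2 follows the idea of asymptotic coupling [29]. Theorem S3(a) uses the non-linear amplification idea of Ref. [30].

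What is new, to our knowledge, is the discounted least-squares scheme constrained by sketches, its quantum implementation at a cost per step polylogarithmic in $n$ and $T$, and the resulting Theorems S1 and S2.

## References

[1] S. K. Leyton and T. J. Osborne, arXiv:0812.4423.

[2] P. Rebentrost, M. Schuld, L. Wossnig, F. Petruccione and S. Lloyd, arXiv:1612.01789.

[3] J. Liu, M. Liu, J.-P. Liu, Z. Ye, Y. Wang, Y. Alexeev, J. Eisert and L. Jiang, *Towards provably efficient quantum algorithms for large-scale machine-learning models*, arXiv:2303.03428.

[4] J.-P. Liu, H. Ø. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa and A. M. Childs, arXiv:2011.03185.

[5] H.-C. Wu and X. Li, *Sparse Carleman embeddings for nonlinear discrete dynamical systems*, arXiv:2610.35824.

[6] Y. Wang, G. He, L. Zhang, L. Gonon and Q. Zhao, arXiv:2603.28332.

[7] D. Jennings, K. Korzekwa, M. Lostaglio, A. T. Sornborger, Y. Subaşı and G. Wang, arXiv:2509.07155.

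[8] K. Wang, Z. Jia, S. Veerapaneni and Z. Ding, arXiv:2605.20071.

[9] Y. Li and D. An, arXiv:2608.25822.

[10] S. Bravyi, R. Manson-Sawko, M. Zayats and S. Zhuk, arXiv:2507.06198; S. Bravyi, A. Byrne, M. Zayats and S. Zhuk, arXiv:2606.08349.

[11] S. Bravyi, A. Byrne, M. Zayats, S. Zhuk and A. Zlokapa, arXiv:2612.04638.

[12] D. Lewis, S. Eidenbenz, B. Nadiga and Y. Subaşı, arXiv:2307.09593; N. Brüstle and N. Wiebe, arXiv:2407.07685.

[13] N. Gleinig and T. Hoefler, *An efficient algorithm for sparse quantum state preparation*, DAC (2021).

[14] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, STOC (2019); numbering as in arXiv:1806.01838.

[15] M. Zhandry, *Secure identity-based encryption in the quantum random oracle model*, CRYPTO (2012).

[16] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

[17] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, J. ACM **48**, 778 (2001).

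[18] A. W. Harrow, A. Hassidim and S. Lloyd, Phys. Rev. Lett. **103**, 150502 (2009).

[19] D. Aharonov, arXiv:quant-ph/0301040.

[20] I. Kerenidis, J. Landman and A. Prakash, arXiv:1911.01117.

[21] C. Xue, Y.-C. Wu and G.-P. Guo, arXiv:2109.08470.

[22] K. Endo and K. Z. Takahashi, arXiv:2411.16233.

[23] D. An, D. Fang, S. Jordan, J.-P. Liu, G. H. Low and J. Wang, arXiv:2205.01141.

[24] R. M. Corless, Comput. Math. Appl. **28**, 107 (1994).

[25] Q. Wang, R. Hu and P. Blonigan, J. Comput. Phys. **267**, 210 (2014).

[26] D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert, Automatica **36**, 789 (2000).

[27] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[28] P. Tseng, SIAM J. Control Optim. **29**, 119 (1991).

[29] M. Hairer, Probab. Theory Relat. Fields **124**, 345 (2002).

[30] D. S. Abrams and S. Lloyd, Phys. Rev. Lett. **81**, 3992 (1998).
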